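# A short proof of the Correa–Hantoute–Jourani sum rule for approximate subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, Hantoute and Jourani expressed the approximate subdifferential of a sum of two lower semicontinuous convex functions on a normed space as a limit of sums of approximate subdifferentials of suitable approximating functions. The limit is taken in a topology on the dual that lies between the weak\* and norm topologies and is compatible with addition. Their formula holds under a closure condition on the inf-convolution of the conjugates. For nondecreasing approximations it is equivalent to that condition, and in Banach spaces so is its case $\varepsilon=0$. We give a short proof of all these statements by comparing the limit with a sublevel set. The proof uses no nets and no bidual, and it quotes only the Fenchel–Moreau theorem and the basic Brøndsted–Rockafellar lemma.

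**Key words.** Convex functions, approximate subdifferential, sum rule, inf-convolution, sublevel sets.

**Mathematics Subject Classification (2020):** 49J53 - 52A41 - 46N10

## 1 Introduction

Let $f,g$ be lower semicontinuous (lsc) convex functions on a normed space $X$ whose domains meet. Let $(f_k)$, $(g_k)$ approximate them pointwise, with conjugates satisfying condition (3) below. Correa, Hantoute and Jourani [3, Theorem 1] proved that $\partial_\varepsilon(f+g)(x)$ is a $\tau$-limit of sums of approximate subdifferentials of $f_k$ and $g_k$ at $x$, provided that $f^*\square g^*$ has the same lsc hull for $\tau$ as for the weak\* topology. Here $\tau$ is a topology on $X^*$, compatible with addition, between the weak\* and norm topologies. For nondecreasing sequences they obtained a second formula and a converse [3, Theorem 3]. In Banach spaces the converse needs only the case $\varepsilon=0$. We reprove both theorems in full.

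The case of constant sequences and the weak\* topology is the formula of Hiriart-Urruty and Phelps [6]. The use of sublevel sets of an lsc hull in such formulas is classical (see [5] and [8, Lemma 3.3]), and weak\* formulas for a single increasing family appear in [8, Theorem 4.2]. For constant sequences, related equivalences between subdifferential and conjugate sum rules are given in [1, Theorem 3.2] and, closest to our subject, by Correa, Hantoute and López [4, Theorems 3 and 5]. In both [3] and [4], the converse for $\varepsilon=0$ passes through $X^{**}$. The proof in [3] combines a density theorem for $\partial(f+g)^*$ with Rockafellar's approximation of its graph by bounded nets [9, Proposition 1]. The proof in [4], for the norm topology, describes the subdifferential of a biconjugate and then applies Rockafellar's integration theorem in $X^{**}$.

We keep two elementary ingredients of [3]: the splitting of the Fenchel–Young gap, and the persistence of a strict inequality under approximation. The simplification comes from studying the right-hand sides before imposing the closure condition. For nondecreasing sequences, one inclusion, (8) below, shows that both right-hand sides equal the same explicit sublevel set. The second formula then needs no approximation argument of its own, and the sequences disappear from the converse. The Banach case reduces to a one-line estimate in $X\times X^*$. That estimate expresses a known fact, namely that a conjugate is determined by its values on the range of the subdifferential ([2]; see also [10, Theorem 3.1.4]), and we give its proof.

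Section 2 contains the notation and the two quoted theorems. Section 3 contains the proof of the sum rule (Theorem 1) and of its converse (Theorem 3). In Section 4 we read off a bidual formula of [3] as a by-product.

## 2 Notation and classical results

Throughout, $X$ is a real normed space with dual $X^*$, the origin is $\theta$, and $w^*$ is the weak\* topology. For a proper function $\varphi:X\to\mathbb R\cup\{+\infty\}$ and $\varepsilon\ge0$, we set

$$\varphi^*(x^*):=\sup_{y\in X}\{\langle x^*,y\rangle-\varphi(y)\},\qquad \partial_\varepsilon\varphi(x):=\{x^*\mid \varphi(x)+\varphi^*(x^*)\le\langle x^*,x\rangle+\varepsilon\},$$

and $\partial\varphi:=\partial_0\varphi$. The Fenchel–Young gap $\varphi(x)+\varphi^*(x^*)-\langle x^*,x\rangle$ is always nonnegative.

We fix a topology $\tau$ on $X^*$ between $w^*$ and the norm topology. We write $\operatorname{cl}^\tau A$ for the closure of a set and $\overline\psi^{\tau}$ for the largest $\tau$-lsc minorant of a function. As in [3],

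$$\tau\text{-}\liminf_{k\to\infty}A_k:=\bigcap_{V}\ \bigcup_{n}\ \bigcap_{k\ge n}(A_k+V),\tag{1}$$

where $V$ runs over the $\tau$-neighborhoods of $\theta$.

We take $\tau$ to be *compatible with addition*: the maps $z^*\mapsto x^*-z^*$ are continuous, and the sum of two convergent sequences converges to the sum of their limits. Every vector topology has this property, and so does the sequential weak\* topology. Compatibility is used tacitly in [3], and the theorem is false if it is simply omitted (Remark 1). It implies that $x^*$ belongs to the set (1) exactly when each neighborhood of $x^*$ meets $A_k$ for all large $k$. Hence that set is $\tau$-closed, contains $\bigcup_n\bigcap_{k\ge n}A_k$, and lies in $\operatorname{cl}^\tau\bigcup_{k\ge n}A_k$ for every $n$.

**Theorem A** (Fenchel–Moreau; see [7] or [10, Section 2.3]). *Let $\varphi$ be a proper convex function on a Hausdorff locally convex space $Y$. If $\varphi$ has a continuous affine minorant, as it does whenever it is lsc, then its biconjugate coincides on $Y$ with its lsc hull.*

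**Theorem B** (Brøndsted–Rockafellar [2]). *Let $X$ be a Banach space, $\varphi$ a proper lsc convex function on $X$, and $\varepsilon,\lambda>0$. If $x^*\in\partial_\varepsilon\varphi(x)$, then there are $z\in X$ and $z^*\in\partial\varphi(z)$ with $\|z-x\|\le\varepsilon/\lambda$ and $\|z^*-x^*\|\le\lambda$.*

From now on, $f,g:X\to\mathbb R\cup\{+\infty\}$ are lsc convex functions with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and

$$F:=f+g,\qquad h(x^*):=(f^*\square g^*)(x^*)=\inf_{u^*+v^*=x^*}\{f^*(u^*)+g^*(v^*)\},\qquad H:=\overline h^{\tau}.$$

The function $h$ is proper and convex, and it is minorized by $\langle\cdot,x\rangle-F(x)$ for every $x\in\operatorname{dom}F$. Its conjugate on $X$ is $f^{**}+g^{**}=F$. Theorem A in $(X^*,w^*)$ therefore gives the familiar relation

$$F^*=\overline h^{w^*}\le H.\tag{2}$$

## 3 The sum rule and its converse

Let $f_k,g_k:X\to\mathbb R\cup\{+\infty\}$ be lsc convex functions. We say that $(f_k,g_k)$ *approximates* $(f,g)$ if $f_k\to f$ and $g_k\to g$ pointwise and, for all $u^*,v^*\in X^*$, there are sequences $u_k^*\xrightarrow{\tau}u^*$ and $v_k^*\xrightarrow{\tau}v^*$ with

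$$\limsup_k f_k^*(u_k^*)\le f^*(u^*),\qquad \limsup_k g_k^*(v_k^*)\le g^*(v^*).\tag{3}$$

These are the hypotheses of [3]. After discarding finitely many terms, we may assume that all $f_k,g_k$ are proper. Put $f_\infty:=f$ and $g_\infty:=g$. For $k\le\infty$ and $\delta\ge0$, let $F_k:=f_k+g_k$ and

$$S_k^\delta(x):=\bigcup_{\substack{\delta_1+\delta_2=\delta\\ \delta_1,\delta_2\ge0}}\big(\partial_{\delta_1}f_k(x)+\partial_{\delta_2}g_k(x)\big)\ \subset\ \partial_\delta F_k(x).$$

Indices in unions, intersections and limits are always finite. Two nonnegative gaps have sum at most $\delta$ exactly when they are bounded by some $\delta_1,\delta_2\ge0$ with $\delta_1+\delta_2=\delta$. Thus

$$S_k^\delta(x)=\{u^*+v^*\mid F_k(x)+f_k^*(u^*)+g_k^*(v^*)-\langle u^*+v^*,x\rangle\le\delta\}.\tag{4}$$

**Theorem 1** ([3, Theorem 1]). *Suppose that $(f_k,g_k)$ approximates $(f,g)$ and that*

$$\overline{f^*\square g^*}^{w^*}=\overline{f^*\square g^*}^{\tau}.\tag{5}$$

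*Then*

$$\partial_\varepsilon(f+g)(x)=\bigcap_{\delta>\varepsilon}\tau\text{-}\liminf_{k\to\infty}S_k^\delta(x)\qquad\forall x\in X,\ \forall\varepsilon\ge0.\tag{6}$$

*If moreover $(f_k)$ and $(g_k)$ are nondecreasing, then*

$$\partial_\varepsilon(f+g)(x)=\bigcap_{\delta>\varepsilon}\operatorname{cl}^\tau\Big(\bigcup_n\bigcap_{k\ge n}S_k^\delta(x)\Big)\qquad\forall x\in X,\ \forall\varepsilon\ge0.\tag{7}$$

Denote the right-hand sides of (6) and (7) by $L_\varepsilon(x)$ and $M_\varepsilon(x)$, so that $M_\varepsilon(x)\subset L_\varepsilon(x)$. We compare them with the $\tau$-closed sublevel set

$$E_\varepsilon(x):=\{x^*\mid F(x)+H(x^*)-\langle x^*,x\rangle\le\varepsilon\}.$$

By (2), condition (5) means $H=F^*$, and then $E_\varepsilon(x)=\partial_\varepsilon F(x)$. Theorem 1 is therefore contained in the following lemma, which does not assume (5).

**Lemma 2** *If $(f_k,g_k)$ approximates $(f,g)$, then for all $x\in X$ and $\varepsilon\ge0$,*

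$$E_\varepsilon(x)\subset L_\varepsilon(x)\subset\partial_\varepsilon F(x).$$

*If moreover $(f_k)$ and $(g_k)$ are nondecreasing, then $E_\varepsilon(x)=L_\varepsilon(x)=M_\varepsilon(x)$.*

**Proof.** Let $x^*\in L_\varepsilon(x)$, $y\in\operatorname{dom}F$ and $\eta>0$. For large $k$, the neighborhood $\{z^*\mid\langle x^*-z^*,y-x\rangle<\eta\}$ of $x^*$ meets $S_k^{\varepsilon+\eta}(x)\subset\partial_{\varepsilon+\eta}F_k(x)$, so

$$F_k(x)+\langle x^*,y-x\rangle\le F_k(y)+\varepsilon+2\eta.$$

Letting $k\to\infty$ and $\eta\to0$ gives $F(x)<\infty$ and $x^*\in\partial_\varepsilon F(x)$. In particular, all four sets are empty if $F(x)=+\infty$, so we now assume that $F(x)$ is finite.

Put $p:=F(x)+h-\langle\cdot,x\rangle$ and let $\delta>\varepsilon$. If $p(z^*)<\delta$, then $z^*=u^*+v^*$ with

$$F(x)+f^*(u^*)+g^*(v^*)-\langle u^*+v^*,x\rangle<\delta.$$

Take $u_k^*,v_k^*$ as in (3). Since $F_k(x)\to F(x)$ and $u_k^*+v_k^*\xrightarrow{\tau}z^*$, (4) gives $u_k^*+v_k^*\in S_k^\delta(x)$ for large $k$. Thus the closed set $\tau\text{-}\liminf_kS_k^\delta(x)$ contains $\{p<\delta\}$, and hence contains $\operatorname{cl}^\tau\{p<\delta\}\supset\{\overline p^{\tau}\le\varepsilon\}$. The last set is $E_\varepsilon(x)$, because $\langle\cdot,x\rangle$ is $\tau$-continuous. This proves $E_\varepsilon(x)\subset L_\varepsilon(x)$.

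Now let the sequences be nondecreasing. Given $\eta>0$, choose $n$ with $F(x)\le F_n(x)+\eta$. For $n\le k\le m\le\infty$ we have $f_m^*\le f_k^*$, $g_m^*\le g_k^*$ and $F_m(x)\le F_k(x)+\eta$. So (4) gives

$$S_k^{\varepsilon+\eta}(x)\subset S_m^{\varepsilon+2\eta}(x)\qquad(n\le k\le m\le\infty).\tag{8}$$

Recall that $L_\varepsilon(x)\subset\operatorname{cl}^\tau\bigcup_{k\ge n}S_k^{\varepsilon+\eta}(x)$. Using (8) first with $m$ finite and then with $m=\infty$, we get

$$L_\varepsilon(x)\subset\operatorname{cl}^\tau\Big(\bigcup_k\bigcap_{m\ge k}S_m^{\varepsilon+2\eta}(x)\Big),\qquad L_\varepsilon(x)\subset\operatorname{cl}^\tau S_\infty^{\varepsilon+2\eta}(x)\subset E_{\varepsilon+2\eta}(x),$$

where the last inclusion follows from (4) and $H\le h$. Intersecting over $\eta>0$ yields $L_\varepsilon(x)\subset M_\varepsilon(x)$ and $L_\varepsilon(x)\subset E_\varepsilon(x)$. ■

We turn to the necessity of (5).

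**Theorem 3** ([3, Theorem 3]). *Suppose that $(f_k,g_k)$ approximates $(f,g)$ and that $(f_k)$, $(g_k)$ are nondecreasing. Then (5), (6) and (7) are equivalent, and they remain so if (6) or (7) is required only for $\varepsilon>0$. If $X$ is a Banach space, they are also equivalent to each of*

$$\partial(f+g)(x)=\bigcap_{\delta>0}\tau\text{-}\liminf_{k\to\infty}\big(\partial_\delta f_k(x)+\partial_\delta g_k(x)\big)\qquad\forall x\in X,\tag{9}$$

$$\partial(f+g)(x)=\bigcap_{\delta>0}\operatorname{cl}^\tau\Big(\bigcup_n\bigcap_{k\ge n}\big(\partial_\delta f_k(x)+\partial_\delta g_k(x)\big)\Big)\qquad\forall x\in X.\tag{10}$$

**Proof.** Since $S_k^\delta(x)\subset\partial_\delta f_k(x)+\partial_\delta g_k(x)\subset S_k^{2\delta}(x)$, formulas (9) and (10) are the case $\varepsilon=0$ of (6) and (7). By Lemma 2, each subdifferential formula in the statement says that $\partial_\varepsilon F=E_\varepsilon$ for the relevant values of $\varepsilon$. All of them follow from (5).

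For the converses, fix $x^*\in\operatorname{dom}F^*$ and $\varepsilon>0$. In view of (2), it suffices to show that $H(x^*)\le F^*(x^*)+\varepsilon$. By the definition of $F^*$ as a supremum, there is $x\in X$ with $x^*\in\partial_\varepsilon F(x)$.

If $\partial_\varepsilon F=E_\varepsilon$, then

$$H(x^*)\le\langle x^*,x\rangle-F(x)+\varepsilon\le F^*(x^*)+\varepsilon.$$

Suppose instead that $X$ is Banach and $\partial F=E_0$. For each $\lambda>0$, Theorem B gives $z_\lambda^*\in\partial F(z_\lambda)=E_0(z_\lambda)$ with $\|z_\lambda-x\|\le\varepsilon/\lambda$ and $\|z_\lambda^*-x^*\|\le\lambda$. Hence

$$H(z_\lambda^*)\le\langle z_\lambda^*,z_\lambda\rangle-F(z_\lambda)\le F^*(x^*)+\lambda\|z_\lambda\|\le F^*(x^*)+\varepsilon+\lambda\|x\|.$$

Let $\lambda\to0$. Since $H$ is $\tau$-lsc, it is norm-lsc, and so $H(x^*)\le F^*(x^*)+\varepsilon$. ■

The points $z_\lambda$ need not converge, or even stay bounded, because only the product $\lambda\|z_\lambda\|$ enters the estimate. This is why no limit in $X^{**}$ is needed.

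**Remark 1** Some compatibility of $\tau$ with addition has to be understood in [3, Theorem 1]. Take $X=\ell^1\times\ell^2$, and let $f_k=f$ and $g_k=g$ be the indicator functions of $\ell^1\times\{0\}$ and $\{(a,a)\mid a\in\ell^1\}$. Then $h$ is the indicator function of $Z:=\ell^2\times\ell^2\subset\ell^\infty\times\ell^2$, and $S_k^\delta(\theta)=Z$. Let $\tau$ be generated by $w^*$ and the sets $U_r:=\{z^*\mid\operatorname{dist}(z^*,Z)<r\}$, $r>0$. The subspace $Z$ is $w^*$-dense and lies in every $U_r$, so it is $\tau$-dense and (5) holds. However, by (1), the right-hand side of (6) at $\theta$ lies in $\bigcap_r(Z+U_r)=c_0\times\ell^2$, whereas $\partial_\varepsilon F(\theta)=X^*$.

## 4 A formula in the bidual setting

For the norm topology, the set $E_\varepsilon(x)$ has a direct interpretation. This recovers the second formula of [3, Theorem 7].

**Corollary 4** *Let $\tau$ be the norm topology. Suppose that $(f_k,g_k)$ approximates $(f,g)$ and that $(f_k)$, $(g_k)$ are nondecreasing. Then, whether or not (5) holds,*

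$$X^*\cap\partial_\varepsilon(f^{**}+g^{**})(x)=L_\varepsilon(x)=M_\varepsilon(x)\qquad\forall x\in X,\ \forall\varepsilon\ge0.$$

**Proof.** The conjugate of $h$ on $X^{**}$ is $f^{**}+g^{**}$, which equals $F$ on $X$. By Theorem A in the normed space $X^*$, the function $H$ is the restriction of $(f^{**}+g^{**})^*$ to $X^*$. The left-hand side is therefore $E_\varepsilon(x)$, and Lemma 2 applies. ■

## References

[1] Borwein, J. M.; Burachik, R. S.; Yao, L. *Conditions for zero duality gap in convex programming.* arXiv:1211.4953.

[2] Brøndsted, A.; Rockafellar, R. T. *On the subdifferentiability of convex functions.* Proc. Amer. Math. Soc. 16 (1965), no. 4, 605–611.

[3] Correa, R.; Hantoute, A.; Jourani, A. *Characterizations of convex approximate subdifferential calculus in Banach spaces.* Trans. Amer. Math. Soc. 368 (2016), no. 7, 4831–4854. (Statement numbers refer to the preprint version.)

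[4] Correa, R.; Hantoute, A.; López, M. A. *Convex regularization and subdifferential calculus.* arXiv:2410.01436.

[5] Hiriart-Urruty, J.-B.; Moussaoui, M.; Seeger, A.; Volle, M. *Subdifferential calculus without qualification conditions, using approximate subdifferentials: a survey.* Nonlinear Anal. 24 (1995), 1727–1754.

[6] Hiriart-Urruty, J.-B.; Phelps, R. R. *Subdifferential calculus using ε-subdifferentials.* J. Funct. Anal. 118 (1993), no. 1, 154–166.

[7] Moreau, J.-J. Fonctionnelles convexes. Lecture notes, Collège de France, 1967.

[8] Pérez-Aros, P. *Formulae for the conjugate and the subdifferential of the supremum function.* arXiv:1712.09318.

[9] Rockafellar, R. T. *On the maximal monotonicity of subdifferential mappings.* Pacific J. Math. 33 (1970), 209–216.

[10] Zălinescu, C. Convex analysis in general vector spaces. World Scientific, River Edge, NJ, 2002.
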